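# A Short Proof that Cluster Stability Selects the Correct Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Shamir and Tishby showed that cluster stability can remain a useful model selection criterion at arbitrarily large sample sizes. For a mixture of three well-separated Gaussians, an empirical stability estimate prefers $k=3$ to both $k=2$ and $k=4$, except with probability $\exp(-\Omega(\mu^2))+\exp(-\Omega(\sqrt m))$, where $\mu$ is the separation and $m$ is the sample size. We give a short, self-contained proof of this theorem, with explicit exponents and for every sample size. The main observation is that each $k$-means boundary contains the average noise of the sample as an independent summand. This bounds the instability of the wrong models from below, without a central limit theorem and without identifying their optimal clusterings.

## 1 Introduction

A common way to choose the number of clusters is to cluster independent samples, and to prefer the model on which the results agree best. Ben-David, von Luxburg and Pál [3] showed that the disagreement tends to zero whenever the clustering objective has a unique optimum, whether or not the model is appropriate. Shamir and Tishby [11] responded that quantities which all tend to zero can still be compared reliably. Their main theorem [11, Thm. 3] establishes this for $k$-means on a mixture of three Gaussians.

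The proof in [11] combines a comparison inequality for sample means with two technical lemmas, whose proofs are deferred to a supplement. Later work [12, 13], surveyed in [6], finds the limiting distribution of a closely related rescaled distance in much greater generality. That approach rests on asymptotic normality of the centroids [9]. Applying it to a given mixture means showing, for each $k$, that the optimal clustering is unique and has a nonsingular Hessian, and then estimating the limiting covariance.

In this paper, we show that none of these steps is needed. The wrong models are unstable because translating a sample translates its cluster boundaries, and Gaussian noise contains an independent random translation of order $1/\sqrt m$. The correct model is stable because its centroids are the means of their cells, and moving a boundary through an almost empty region hardly changes these means. Both arguments need only the rough position of the boundaries, which we get by comparing with one fixed set of centroids for each $k$. Beyond elementary probability, the only outside result used is the Dvoretzky–Kiefer–Wolfowitz inequality.

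Several ingredients have precedents. Writing an equivariant statistic as the sample mean plus a function of the residuals is classical [8], and Chulaevsky [5] uses the Gaussian case to show that eigenvalues of random operators are rarely close. We are not aware of an earlier use for cluster stability. Comparing $k$-means costs through a coupling follows Pollard [10]. Our treatment of $k=3$ is a standard perturbed contraction argument, as used for EM in [1]; see [4] for a related study of $k$-means on one-dimensional mixtures. The principle that stability is governed by the density at the cluster boundaries comes from [11], and is studied further in [2].

## 2 Definitions and notation

Let $M=\{-\mu,0,\mu\}$, and let $\nu$ take these three values with probabilities $\frac23,\frac16,\frac16$ respectively. The data distribution $\mathcal D$ is the law of $\nu+Z$, where $Z$ is an independent standard Gaussian. We write $F$ for its distribution function and $p$ for its density. With $\varphi$ denoting the standard Gaussian density,

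$$\tfrac16\,\varphi(\operatorname{dist}(x,M))\;\le\;p(x)\;\le\;\varphi(\operatorname{dist}(x,M)).\tag{1}$$

As in [11], the Gaussians are well separated: we assume $\mu\ge\mu_0$ for a sufficiently large absolute constant $\mu_0$. All constants implied by $O(\cdot)$ are absolute.

Given an i.i.d. sample $S$ of size $m\ge k$, the algorithm $A_k$ returns the centroids $c=\{c_1<\dots<c_k\}$ minimizing $\sum_{x\in S}\operatorname{dist}(x,c)^2$. The *boundaries* $b_j=(c_j+c_{j+1})/2$ cut the line into $k$ *cells*, which we take to be closed on the right. Each centroid is the mean of the sample points in its cell. The minimizer is almost surely unique, because the costs of different partitions of the index set are different quadratic forms in the sample, and so agree only on a null set. We ignore this null set.

For two independent samples $S,S'$ of size $m$, let $d_k=d_k(S,S')$ be the probability that two fresh points from $\mathcal D$ share a cell under exactly one of $A_k(S)$ and $A_k(S')$. The stability measure is $stab(A_k,\mathcal D,m)=\mathbb E\,d_k$. To estimate it, split a sample of size $4m$ at random into $S$, $S'$ and $m$ test pairs, and let $\hat\theta_{k,4m}$ be the fraction of test pairs on which the two clusterings disagree. Given $S$ and $S'$, this is an average of $m$ independent Bernoulli variables with mean $d_k$. In particular, it is unbiased.

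Finally, let $F_S$ be the empirical distribution function of $S$, and define

$$\Delta(S)=\sup_t|F_S(t)-F(t)|+\int(1+|t|)\,|F_S(t)-F(t)|\,dt .$$

We call $S$ *regular* if $\Delta(S)\le10^{-4}$. The Dvoretzky–Kiefer–Wolfowitz inequality [7] states that the supremum exceeds $s$ with probability at most $2e^{-2ms^2}$, so its mean is $O(1/\sqrt m)$. For the integral, $F_S(t)$ has mean $F(t)$ and variance $F(t)(1-F(t))/m$. This variance is at most $1/m$ everywhere, and at most $e^{-(|t|-\mu)^2/2}/m$ for $|t|\ge\mu$. Therefore

$$\mathbb E\,\Delta(S)=O(\mu^2/\sqrt m).\tag{2}$$

## 3 A translation argument for cluster boundaries

We first show that independent samples rarely produce boundaries much closer than $1/\sqrt m$. The argument does not depend on where the boundaries are, or even on the law of $\nu$.

**Theorem 1.** *For every $\epsilon>0$, the probability that some boundary of $A_k(S)$ is within $\epsilon$ of some boundary of $A_k(S')$ is at most $(k-1)^2\epsilon\sqrt m$.*

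*Proof.* Write the points of $S$ as $\nu_i+Z_i$, and let $\bar Z=\frac1m\sum_iZ_i\sim N(0,1/m)$. The variable $\bar Z$ is independent of the residuals $(Z_i-\bar Z)_i$, since they are jointly Gaussian and uncorrelated with it. The $\nu_i$ are independent of all the $Z_i$, so $\bar Z$ is independent of the translated sample $S-\bar Z$. Since $k$-means commutes with translations,

$$b_j(S)=b_j(S-\bar Z)+\bar Z .$$

Conditionally on $S-\bar Z$ and $S'$, each difference $b_j(S)-b_l(S')$ is thus Gaussian with variance $1/m$. It lies in $[-\epsilon,\epsilon]$ with probability at most $2\epsilon\sqrt{m/(2\pi)}\le\epsilon\sqrt m$. Now sum over $j$ and $l$. $\square$

## 4 Model selection at every sample size

To compare two stability estimates, we use the following Chernoff bound.

**Theorem 2.** *Let each of $\hat X,\hat Y$ be an average of $m$ i.i.d. variables with values in $[0,1]$. The two averages may be dependent. If $\mathbb E\hat X\ge x\ge y\ge\mathbb E\hat Y$ and $y>0$, then*

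$$\Pr(\hat X\le\hat Y)\le\exp\left(-\tfrac m2(\sqrt x-\sqrt y)^2\right).$$

This contains the comparison inequality [11, Thm. 2]. Indeed, for $x=\mathbb E\hat X$, $y=x/(1+c)$ and $\gamma=c/(1+c)$, we have $\sqrt x-\sqrt y\ge\gamma\sqrt x/2$. The bound is then at most $e^{-mx\gamma^2/8}\le e^{-mx\gamma^4/8}$, which is the first of the two terms given there.

*Proof of Thm. 2.* By convexity, $a^u\le1+(a-1)u$ for $a>0$ and $u\in[0,1]$. With $s=\sqrt{y/x}\le1$, this gives $\mathbb E s^{m\hat X}\le e^{m(s-1)x}$ and $\mathbb E s^{-m\hat Y}\le e^{m(1/s-1)y}$. By the Markov and Cauchy–Schwarz inequalities,

$$\Pr(\hat X\le\hat Y)\le\mathbb E\,s^{m(\hat X-\hat Y)/2}\le e^{\frac m2\left((s-1)x+(1/s-1)y\right)}=e^{-\frac m2(\sqrt x-\sqrt y)^2}.\qquad\square$$

It remains to separate $d_3$ from $d_2$ and $d_4$. The first lemma shows that for $k=3$ the boundaries are at distance about $\mu/2$ from $M$, while each wrong model has a boundary within about $\mu/4$. The next two lemmas turn this into bounds on $d_k$.

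**Lemma 1.** *Let $S$ be regular.*

*(a) The centroids of $A_3(S)$ are within $8$ of $-\mu,0,\mu$ respectively.*

*(b) For $k=2,4$, some cell $I$ of $A_k(S)$ has mass $\mathcal D(I)\ge1/24$ and an endpoint within $\mu/4+O(\sqrt\mu)$ of $M$.*

*Proof.* For a random variable $Y$, let $r_Y(c)=(\mathbb E\operatorname{dist}(Y,c)^2)^{1/2}$. This depends only on the law of $Y$, and the triangle inequality gives $|r_Y(c)-r_{Y'}(c)|\le\|Y-Y'\|_2$ under any coupling.

Take $U$ uniform on $(0,1)$, and let $X=F^{-1}(U)$ and $X_S=F_S^{-1}(U)$ be the corresponding quantiles. A point $t$ lies between $X$ and $X_S$ with probability $|F_S(t)-F(t)|$. The integral of $|t|$ over an interval of length $\ell$ is at least $\ell^2/4$. Hence

$$\|X-X_S\|_2^2\le4\int|t|\,|F_S(t)-F(t)|\,dt\le0.02^2 .$$

The output $c$ of $A_k(S)$ minimizes $r_{X_S}$. Also $|r_X-r_\nu|\le\|Z\|_2=1$. So for any set $c^*$ of $k$ points,

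$$r_X(c)\le r_X(c^*)+0.04,\qquad r_\nu(c)\le r_\nu(c^*)+3.\tag{3}$$

*Case $k=3$.* Take $c^*=M$. Then $r_\nu(c)\le3$, so each point of $M$ is within $3\sqrt6<8$ of a centroid. These three centroids are distinct, since $\mu$ is large.

*Case $k=2$.* Take $c^*=\{-\mu,\mu/2\}$. Then $r_\nu(c)^2\le\mu^2/12+O(\mu)$. If $-\mu$ and $0$ shared a cell, they alone would contribute at least $\min_a\left(\frac23(a+\mu)^2+\frac16a^2\right)=2\mu^2/15$, which is too much. So $-\mu$ is in the first cell, $0$ and $\mu$ are in the second, and

$$r_\nu(c)^2=\mu^2/12+\tfrac23(c_1+\mu)^2+\tfrac13(c_2-\mu/2)^2 .$$

Both squares are therefore $O(\mu)$, which gives $b_1=-\mu/4+O(\sqrt\mu)$. The first cell contains $(-\infty,-\mu]$, so it has mass at least $1/3$.

*Case $k=4$.* Take $c^*=\{-\mu-1,-\mu+1,0,\mu\}$. Since $\mathbb E|Z|=\sqrt{2/\pi}$,

$$r_X(c^*)^2\le\tfrac23\,\mathbb E(|Z|-1)^2+\tfrac13<0.64,$$

and Eq. (3) gives $r_X(c)<0.84$. For each $v\in M$, choose a cell $I_v$ that contains $v+Z$ with probability at least $1/4$. This cell has mass at least $1/24$ and meets $[v-3,v+3]$. It suffices to show that for some $v$ it has an endpoint in that interval. Otherwise each $I_v$ contains $[v-3,v+3]$. Denoting its centroid by $a$, the symmetry of $Z$ then gives

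$$\mathbb E\operatorname{dist}(v+Z,c)^2\ge\mathbb E\left[(v+Z-a)^2\,\mathbf 1(|Z|\le3)\right]\ge\mathbb E\left[Z^2\,\mathbf 1(|Z|\le3)\right]>0.9 .$$

Averaging over $v$ yields $r_X(c)^2>0.9$, a contradiction. $\square$

**Lemma 2.** *If $S$ and $S'$ are regular, then $d_3\le e^{-\mu^2/8+O(\mu)}\left(\Delta(S)+\Delta(S')\right)$.*

*Proof.* We use primes for the clustering of $S'$. Choose $j$ to maximize $\delta=|c_j-c_j'|$, and let $q=\varphi(\mu/2-8)$. Let $E$ be the union of the two closed intervals joining $b_i$ to $b_i'$, for $i=1,2$. Each has length at most $\delta$. By Lemma 1(a), each lies within $8$ of $-\mu/2$ or $\mu/2$, so Eq. (1) gives $\mathcal D(E)\le2q\delta$. The clusterings agree on any two points outside $E$, so

$$d_3\le2\mathcal D(E)\le4q\delta.\tag{4}$$

To bound $\delta$, let $I,I'$ be the $j$-th cells of the two clusterings. By Lemma 1(a), $\mathcal D(I)\ge\frac16\Pr(|Z|<\mu/2-8)\ge\frac17$, and the finite endpoints of both cells are within $\mu$ of both $c_j$ and $c_j'$. Since $c_j$ is the sample mean of its cell, $\int_I(x-c_j)\,dF_S=0$. Integrating by parts, with no contribution from infinite endpoints,

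$$\left|\int_I(x-c_j)\,dF\right|=\left|\int_I(x-c_j)\,d(F-F_S)\right|\le2\mu\sup|F-F_S|+\int|F-F_S|\,dx\le2\mu\Delta(S).$$

The corresponding bound holds for $S'$. Now write

$$(c_j'-c_j)\,\mathcal D(I)=\int_I(x-c_j)\,dF-\int_{I'}(x-c_j')\,dF+\int(\mathbf 1_{I'}-\mathbf 1_I)(x-c_j')\,dF .$$

The last integrand vanishes outside $E$ and is at most $\mu$ in absolute value. Hence

$$\delta/7\le2\mu\left(\Delta(S)+\Delta(S')\right)+2\mu q\delta .$$

For large $\mu$ we have $2\mu q\le1/14$, so $\delta\le28\mu(\Delta(S)+\Delta(S'))$. Substituting into Eq. (4) proves the lemma. $\square$

**Lemma 3.** *For $k=2,4$ and $0<\epsilon\le1/24$,*

$$\Pr\left(S\text{ is regular and }d_k<\epsilon\,e^{-\mu^2/30}\right)\le9\epsilon\sqrt m .$$

*Proof.* Let $S$ be regular, and let $I$ and $b$ be the cell and endpoint given by Lemma 1(b). By Thm. 1, it suffices to prove $d_k\ge\epsilon e^{-\mu^2/30}$ when no boundary of $A_k(S')$ is within $\epsilon$ of $b$.

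In that case, $L=(b-\epsilon,b)$ and $R=(b,b+\epsilon)$ lie in a single cell of $A_k(S')$. Since $p\le1$, the cell $I$ has length at least $1/24$, so it contains one of $L,R$ and is disjoint from the other. Fix any $x\in I$. Then $A_k(S)$ groups $x$ with exactly one of $L,R$, whereas $A_k(S')$ groups it with both or with neither. The clusterings therefore disagree on $(x,y)$ for all $y\in L$, or for all $y\in R$. By Eq. (1), for large $\mu$,

$$d_k\ge\mathcal D(I)\min\{\mathcal D(L),\mathcal D(R)\}\ge\frac{\epsilon}{144}\,\varphi\left(\frac\mu4+O(\sqrt\mu)\right)\ge\epsilon\,e^{-\mu^2/30}.\qquad\square$$

We can now prove the theorem of Shamir and Tishby, in the following explicit form.

**Theorem 3.** *There is an absolute constant $\mu_0$ such that the following holds for all $\mu\ge\mu_0$ and all $m\ge4$. If $\hat\theta_{2,4m},\hat\theta_{3,4m},\hat\theta_{4,4m}$ are computed from three independent samples of size $4m$ from $\mathcal D$, then*

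$$\Pr\left(\hat\theta_{3,4m}\ge\min\{\hat\theta_{2,4m},\hat\theta_{4,4m}\}\right)\le e^{-\mu^2/25}+2\exp\left(-\tfrac12e^{-\mu^2/12}\sqrt m\right).$$

*In particular, this probability is at most $\exp(-\Omega(\mu^2))+\exp(-\Omega(\sqrt m))$.*

*Proof.* Let $\tau=e^{-\mu^2/12}/\sqrt m$, so that the second term is $2e^{-m\tau/2}$. We may assume $\sqrt m\ge e^{\mu^2/12}$, since otherwise this term exceeds $1$. There are three bad events for the six samples that are clustered.

- One of them is not regular. By Eq. (2) and Markov's inequality, this has probability $O(\mu^2e^{-\mu^2/12})$.
- All are regular, but $d_3>\tau$. By Lemma 2, Eq. (2) and Markov's inequality, this has probability at most $e^{-\mu^2/24+O(\mu)}$.
- All are regular, but $\min\{d_2,d_4\}<4\tau$. By Lemma 3 with $\epsilon=4e^{-\mu^2/20}/\sqrt m$, this has probability at most $72e^{-\mu^2/20}$.

Adding these bounds, for large $\mu$ we get

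$$\Pr\left(d_3\le\tau\ \text{ and }\ \min\{d_2,d_4\}\ge4\tau\right)\ge1-e^{-\mu^2/25}.\tag{5}$$

Condition on any six samples for which the event in Eq. (5) holds, and apply Thm. 2 to the test pairs with $x=4\tau$ and $y=\tau$. For each of $k=2,4$, the probability that $\hat\theta_{k,4m}\le\hat\theta_{3,4m}$ is at most $e^{-m\tau/2}$. A union bound completes the proof. $\square$

The constant in $\Omega(\sqrt m)$ depends on $\mu$. This is implicit in [11], and cannot be avoided. To see why, take $m=\lceil\mu^6\rceil$ and let $\mu\to\infty$. By Eq. (2), the samples are regular with probability tending to $1$. Both boundaries for $k=2$ are then $-\mu/4+O(\sqrt\mu)$, so $md_2\to0$ by Eq. (1). Hence $\hat\theta_{2,4m}=0$ with probability tending to $1$, which counts as a failure.

## 5 Conclusions

We have derived the main theorem of [11] from a translation argument, a rough localization of the boundaries, and a contraction estimate. Along the way, Thm. 2 sharpens the comparison inequality of [11], and Eq. (5), valid for $m\ge e^{\mu^2/6}$, implies its Lemma 2 for large $\mu$. We do not recover the numerical constants of [11, Lemma 1] or the limit laws of [12, 13], since the theorem needs neither. We have also made no attempt to compute $\mu_0$ or to optimize the exponents.

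Apart from the Gaussian noise, the proof of Thm. 1 uses only that the algorithm commutes with translations. It therefore applies unchanged to any other such rule for cutting the line into $k$ intervals.

## References

[1] Sivaraman Balakrishnan, Martin J. Wainwright, and Bin Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45(1):77–120, 2017.

[2] Shai Ben-David and Ulrike von Luxburg. Relating clustering stability to properties of cluster boundaries. In *Proceedings of COLT*, 2008.

[3] Shai Ben-David, Ulrike von Luxburg, and Dávid Pál. A sober look at clustering stability. In *Proceedings of COLT*, pages 5–19, 2006.

[4] Sébastien Bubeck, Marina Meilă, and Ulrike von Luxburg. How the initialization affects the stability of the $k$-means algorithm. arXiv:0907.5494, 2009.

[5] Victor Chulaevsky. Resonances and localization in multi-particle disordered systems. arXiv:1007.0830, 2010.

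[6] Ulrike von Luxburg. Clustering stability: An overview. arXiv:1007.1075, 2010.

[7] Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[8] E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 30:391–421, 1939.

[9] David Pollard. A central limit theorem for $k$-means clustering. *Annals of Probability*, 10(4):919–926, 1982.

[10] David Pollard. Quantization and the method of $k$-means. *IEEE Transactions on Information Theory*, 28(2):199–205, 1982.

[11] Ohad Shamir and Naftali Tishby. Cluster stability for finite samples. In *Advances in Neural Information Processing Systems 20*, 2007.

[12] Ohad Shamir and Naftali Tishby. Model selection and stability in $k$-means clustering. In *Proceedings of COLT*, 2008.

[13] Ohad Shamir and Naftali Tishby. On the reliability of clustering stability in the large sample regime. In *Advances in Neural Information Processing Systems 21*, pages 1465–1472, 2008.
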